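\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\MCC}{\textsc{MCCEnum}}
\newcommand{\Dual}{\textsc{Dual}}
\newcommand{\DualEnum}{\textsc{DualEnum}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\problembox}[3]{\begin{itemize}
\item[] \textsc{#1}
\item[] \textbf{Input:} #2
\item[] \textbf{Output:} #3
\end{itemize}}

\begin{document}

\title{Enumerating maximal consistent closed sets from a context: matroids, semimodularity and semidistributivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal consistent closed sets from a context}
\institute{}
\maketitle

\begin{abstract}
The problem \MCC{} asks for the maximal closed sets of a closure system that contain no edge of a given graph. Nourine and Vilmin proved it hard when the closure system is given by an implicational base. They asked about closure systems given by a context, and about semidistributive ones in particular.
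We show that the representation can decide the complexity.
Strong semimodular closure systems include the flats of all simple matroids. When such a system is given by its context, we solve \MCC{}, and more generally lattice dualization, in time $N^{O(\log^2 N)}$, where $N$ is the size of the input and the output.
When it is given by an implicational base, \MCC{} has no output-polynomial algorithm unless $\Po=\NP$.
We prove the same lower bound for binary matroids given by a matrix, and for semidistributive (even bounded) closure systems given by both a context and an implicational base.
\end{abstract}

\section{Introduction}

A finite closure system is usually described either by an implicational base or by its context, that is, by the list of its meet-irreducible closed sets \cite{GW}. Each description can be exponentially shorter than the other. We study how the choice between them affects the following task: given a graph of inconsistent pairs on the ground set, list the maximal closed sets that contain no such pair. Nourine and Vilmin \cite{NV} introduced this problem under the name \MCC{}. Its distributive case appears in the minimization of $k$-submodular functions \cite{HO}.

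Replacing pairs by arbitrary forbidden closed sets gives dualization in lattices. Dualization takes output-quasipolynomial time in Boolean lattices by the theorem of Fredman and Khachiyan \cite{FK}, and in distributive lattices by a theorem of Elbassioni \cite{Elb}. Under the Exponential Time Hypothesis, even the Boolean case is not output-polynomial \cite{KKW}. In arbitrary lattices, dualization has no output-polynomial algorithm from either description unless $\Po=\NP$ \cite{BK,DN,KSS}. Babin \cite{Bab} recently obtained the same lower bound for computing the canonical implicational base of a context.

For \MCC{} with an implicational base, \cite{NV} proves hardness in lower bounded closure systems. It also gives algorithms for classes in which all minimal generators are small, such as atomistic modular closure systems; see also \cite{Vil}. That paper ends by asking whether the problem stays hard when the input is a context, and it singles out the semidistributive case. For unrestricted contexts, hardness follows from a small change to the reduction of Babin and Kuznetsov \cite{BK}. What remains is to find out in which classes a context helps.

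Our main result is that it helps in all strong semimodular closure systems. This class, which goes back to Faigle \cite{Fai} and is treated at length in \cite{Ste}, contains the distributive, the modular and the geometric lattices. We show that dualization in these closure systems, given by a context, takes output-quasipolynomial time (Theorem~\ref{thm:enum}). In particular, this holds for the flats of any matroid given by its hyperplanes. Minimal generators may be large and exponentially many here, so the method of \cite{NV} does not apply. We use instead the fact that a semimodular lattice with $\mu$ meet-irreducible elements has at most $\log_2\mu$ independent three-point lines through a point. The result fails, unless $\NP$ has quasipolynomial algorithms, if either strongness or semimodularity is dropped (Proposition~\ref{prop:tight}).

We then have three lower bounds, each assuming $\Po\neq\NP$. First, \MCC{} is not output-polynomial in strong semimodular closure systems given by an implicational base (Theorem~\ref{thm:base}), so the two descriptions behave differently on this class. Second, it is not output-polynomial for matroids given by a matrix over $\mathrm{GF}(2)$ (Theorem~\ref{thm:binary}). This also shows that the cut conjunction problem of Khachiyan et al.\ \cite{KBB} is hard for binary matroids; their hardness proof uses fields of zero or large characteristic. Third, \MCC{} is not output-polynomial in semidistributive closure systems, even in bounded ones and even if both descriptions are supplied (Theorem~\ref{thm:sd}). This answers the question of \cite{NV}.

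Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:context} contains the lower bounds for contexts, and Section~\ref{sec:other} those for implications and matrices. The algorithm is in Section~\ref{sec:algo}, which can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:conclusion} lists what is left open.

\section{Preliminaries}\label{sec:prelim}

Sets are finite, logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. A \emph{closure system} on $X$ is a family $\F\subseteq 2^X$ that contains $X$ and is stable under intersection. Its members are the \emph{closed sets}, and $\phi(Y)$ is the least closed set containing $Y$. We write $F\vee G=\phi(F\cup G)$ and $F\vee x=\phi(F\cup\{x\})$. We write $F\prec G$ when $G$ \emph{covers} $F$, that is, when $G$ is a minimal closed proper superset of $F$. As in \cite{NV}, closure systems are \emph{standard}: $\emptyset$ is closed, and so is $x_*=\phi(x)\setminus\{x\}$ for each $x\in X$. Every finite lattice has this form, with $X$ its set of join-irreducible elements.

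A closed set $M$ is \emph{meet-irreducible} if it has exactly one cover, denoted $M^*$. The \emph{context} of $\F$ consists of $X$ and the list $\M$ of meet-irreducible closed sets. Each closed set is the intersection of the members of $\M$ that contain it, so $\phi$ can be evaluated in polynomial time from the context. Conversely, $\M$ can be extracted in polynomial time from any list of closed sets whose intersections give all of $\F$. For $M\in\M$ and $x\notin M$, we write $x\uparrow M$ if $x\in M^*$, and $M\downarrow x$ if $x_*\subseteq M$.

An \emph{implicational base} of $\F$ is a set $\Sigma$ of implications $Y\to x$ such that $F$ is closed exactly when $Y\subseteq F$ entails $x\in F$ for all of them. The set $Y$ is the \emph{premise} of the implication.

A closure system is \emph{semimodular} if $F\cap G\prec F$ implies $G\prec F\vee G$. It then has a rank function $r$, which increases by one along each cover \cite{Ste}. The definition gives at once:
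\begin{equation}\label{eq:cover}
\text{if } S\prec P \text{ and } S\subseteq F, \text{ then } F\vee P \text{ equals or covers } F.
\end{equation}
We also use the following known criterion.

\begin{proposition}\label{prop:semi}
A closure system is semimodular if and only if $F\prec F\vee x$ whenever $F$ is closed, $x\notin F$ and $x_*\subseteq F$.
\end{proposition}

\begin{proof}
For such $F$ and $x$ we have $\phi(x)\cap F=x_*\prec\phi(x)$, which gives one direction. Conversely, let $F\cap G\prec F$ and take $x\in F\setminus G$ with $\phi(x)$ minimal. Then $x_*\subseteq G$ and $F=(F\cap G)\vee x$. Hence $F\vee G=G\vee x$ covers $G$. \qed
\end{proof}

A closure system is \emph{strong} if $x\in F\vee x_*$ implies $x\in F$, for all $F\in\F$ and $x\in X$. It is \emph{atomistic} if $x_*=\emptyset$ for all $x$, and is then clearly strong. Modular closure systems are strong and semimodular \cite{Ste}. The atomistic semimodular ones are called \emph{geometric}. They are the systems of flats of simple matroids, and their meet-irreducible sets are the hyperplanes.

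Let $G_c$ be a graph on $X$, the \emph{consistency-graph}. A set is \emph{consistent} if it contains no edge of $G_c$. We consider three problems, and specify each time how $\F$ is given.

\problembox{Maximal consistent closed sets enumeration (MCCEnum)}{A closure system $\F$ and a consistency-graph $G_c$.}{The maximal consistent closed sets.}

\problembox{Dual antichain enumeration (DualEnum)}{A closure system $\F$ and a family $\A\subseteq\F$.}{The maximal closed sets that contain no member of $\A$.}

\problembox{Duality (Dual)}{A closure system $\F$ and families $\A,\B\subseteq\F$ such that $A\not\subseteq B$ for all $A\in\A$ and $B\in\B$.}{A \emph{witness}, that is, a closed set that contains no member of $\A$ and lies in no member of $\B$, or the answer that there is none.}

\noindent \MCC{} is the case of \DualEnum{} where $\A$ consists of the closures of the edges of $G_c$.

Let $N$ be the total size of the input and the output. An algorithm is \emph{output-polynomial} if it runs in time $N^{O(1)}$, and \emph{output-quasipolynomial} if it runs in time $N^{\operatorname{polylog}N}$. We call a problem \emph{intractable} if an output-polynomial algorithm for it would imply $\Po=\NP$, and an output-quasipolynomial one would put $\NP$ in quasipolynomial time.

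\section{Closure systems given by a context}\label{sec:context}

All our reductions start from a 3-CNF $\psi$ with $n$ variables and clauses $C_1,\dots,C_m$. Each clause has three distinct variables, and each variable appears in at most four clauses. Satisfiability is $\NP$-complete for such formulas \cite{Tov}. We may assume that $m\ge3$ and that some variable appears with both signs.

Let $\Lambda=\{x_i,\bar x_i\mid i\in[n]\}$ be the set of literals. Let $O_j$ be the set of the three \emph{occurrences} of literals in $C_j$, and let $O$ be the disjoint union of the $O_j$. The literal of an occurrence $o$ is $\lambda(o)$, and $O(\ell)$ is the set of occurrences of the literal $\ell$. We begin with a standard argument \cite{LLR}.

\begin{lemma}\label{lem:scheme}
Suppose that one can compute from $\psi$, in polynomial time, an instance of \MCC{} and a family $\B$ of consistent closed sets with the following property: $\psi$ is satisfiable if and only if some consistent closed set lies in no member of $\B$. Then \MCC{} is intractable on these instances.
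\end{lemma}

\begin{proof}
The formula is unsatisfiable exactly when every maximal consistent closed set belongs to $\B$. Run an enumeration algorithm for the time it is allowed on an instance with $|\B|$ solutions. Then $\psi$ is unsatisfiable if and only if the algorithm stops and has output only members of $\B$. \qed
\end{proof}

We need three facts from \cite[Chapters 2 and 11]{FJN}. Write $uDw$ if $u\ne w$ and $u\uparrow M\downarrow w$ for some $M\in\M$.
\begin{itemize}
\item $\F$ is meet-semidistributive if and only if, for each $v\in X$, there is a greatest closed set $\kappa(v)$ that contains $v_*$ and omits $v$.
\item $\F$ is lower bounded if and only if the relation $D$ has no cycle.
\item If $\F$ has both properties, then it is bounded, and hence semidistributive.
\end{itemize}

Kavvadias et al.\ \cite{KSS} let every contradiction between literals raise one common flag. This produces exponentially many meet-irreducible sets. We give each variable its own flag, followed by its own chain through the clauses.

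\begin{theorem}\label{thm:sd}
\MCC{} is intractable in bounded, and hence in semidistributive, closure systems. This holds even if the input contains both the context and an implicational base with premises of size at most two.
\end{theorem}

\begin{proof}
Let $X=\Lambda\cup O\cup\{y_{i,j}\mid i\in[n],\ 0\le j\le m\}$. For $i\in[n]$, $j\in[m]$ and $o\in O_j$, put in $\Sigma$ the implications
\[
o\to\lambda(o),\qquad y_{i,0}\to x_i,\qquad x_i\bar x_i\to y_{i,0},\qquad y_{i,j}\to y_{i,j-1},\qquad y_{i,j-1}\,o\to y_{i,j}.
\]
We have $\phi(\ell)=\{\ell\}$ for a literal $\ell$, $\phi(o)=\{o,\lambda(o)\}$, and $\phi(y_{i,j})=\{x_i,y_{i,0},\dots,y_{i,j}\}$. So the resulting closure system $\F$ is standard. Put $Y_{i,j}=\{y_{i,j},\dots,y_{i,m}\}$, and define a set $R(v)$ for each $v\in X$ as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$v$ & $R(v)$ & $\{w\in R(v)\mid w_*\cap R(v)=\emptyset\}$\\ \hline
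$o$ & $\{o\}$ & $\{o\}$\\
$\bar x_i$ & $\{\bar x_i\}\cup O(\bar x_i)$ & $\{\bar x_i\}$\\
$x_i$ & $\{x_i\}\cup O(x_i)\cup Y_{i,0}$ & $\{x_i\}$\\
$y_{i,0}$ & $\{\bar x_i\}\cup O(\bar x_i)\cup Y_{i,0}$ & $\{y_{i,0},\bar x_i\}$\\
$y_{i,j}$, $j\geq1$ & $O_j\cup Y_{i,j}$ & $\{y_{i,j}\}\cup O_j$
\end{tabular}
\end{center}
Every implication whose conclusion is in $R(v)$ has a premise that meets $R(v)$. Thus $X\setminus R(v)$ is closed, and it contains $v_*$ and omits $v$. Moreover, $v\in v_*\vee w$ for each $w\in R(v)$. Hence $\kappa(v)=X\setminus R(v)$, and $\F$ is meet-semidistributive.

Each $\kappa(v)$ is a maximal closed set omitting $v$, so it is meet-irreducible with cover $\kappa(v)\vee v$. Conversely, let $M\in\M$ and take $v\in M^*\setminus M$ with $\phi(v)$ minimal. Then $M$ contains $v_*$ and is a maximal closed set omitting $v$, so $M=\kappa(v)$. The table therefore gives the context.

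Now let $uDw$, say $u\uparrow\kappa(v)\downarrow w$ with $u\neq w$. Then $w$ appears in the last column. Adding to $\kappa(v)$ the element $v$ and all elements $y_{i,k}$ of $R(v)$ gives a closed set, so $u$ is one of the added elements. Going through the rows, we find that $u=y_{i,k}$ for some $i$ and $k$, and that $w$ is a literal, an occurrence, or $y_{i,j}$ with $j<k$. So $D$ has no cycle, and $\F$ is bounded.

Let $G_c$ have the edges $x_iy_{i,m}$ for $i\in[n]$. A closed set is consistent exactly when it contains no $y_{i,m}$. Let $\B$ consist of the consistent closed sets
\[
B_j=\bigcap_{i\in[n]}\kappa(y_{i,j})=X\setminus\Big(O_j\cup\bigcup_{i\in[n]}Y_{i,j}\Big),\qquad j\in[m].
\]
If an assignment satisfies $\psi$, then its true literals and their occurrences form a consistent closed set that lies in no $B_j$.

Conversely, let $F$ be a consistent closed set that lies in no $B_j$. Suppose that $F$ contains some $y_{i,j}$, and choose one with $j$ maximum. Then $j<m$. Since $F\not\subseteq B_{j+1}$, the set $F$ meets $O_{j+1}$. This gives $y_{i,j+1}\in F$, a contradiction. So $F$ contains no $y_{i,j}$, and therefore no pair $x_i,\bar x_i$. It also meets every $O_j$, so its literals satisfy $\psi$. Lemma~\ref{lem:scheme} applies. \qed
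\end{proof}

The next proposition only serves to delimit the algorithm of Section~\ref{sec:algo}. Its two constructions are variations on that of \cite{BK}.

\begin{proposition}\label{prop:tight}
Given a context, \MCC{} is intractable in atomistic (hence strong) closure systems. It is also intractable in semimodular closure systems.
\end{proposition}

\begin{proof}
For the first claim, let $X=\Lambda\cup\{f_1,\dots,f_n\}$. The closed sets are the intersections of the following sets: $X\setminus\{\ell\}$ and $X\setminus\{\ell,f_i\}$ for $\ell\in\{x_i,\bar x_i\}$, and $B_j=\Lambda\setminus C_j$ for $j\in[m]$. All singletons are closed. Make each $f_i$ adjacent to all other elements, and let $\B$ consist of the sets $B_j$ and $\{f_i\}$.

A consistent closed set that lies in no member of $\B$ omits every $f_i$ and meets every clause. It is an intersection of sets of the first two kinds, so it omits $x_i$ or $\bar x_i$ for each $i$. Hence $\psi$ is satisfiable. Conversely, the true literals of a satisfying assignment form such a closed set.

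For the second claim, the elements of $X$ are the following subsets of $\Lambda\cup O\cup[m]$, where $\ell\in\Lambda$, $i\in[n]$, $j\in[m]$ and $o\in O_j$:
\[
\{\ell\},\qquad \{\lambda(o),o\},\qquad \{\lambda(o),o,j\},\qquad P_{i,j}=\{x_i,\bar x_i,1,\dots,j\}.
\]
Let $\phi(Y)=\{P\in X\mid P\subseteq\bigcup Y\}$. The closed sets are the intersections of the sets $B_s=\{P\in X\mid s\notin P\}$, and each closed set is determined by its union. For $P\in X$, the members of $X$ properly contained in $P$ cover all of $P$ except its last listed element. So the system is standard. Also, if $P\notin F$ and $P_*\subseteq F$, then passing from $F$ to $F\vee P$ adds a single element to the union. By Proposition~\ref{prop:semi}, the system is semimodular.

Make $P_{i,m}$ adjacent to $\{x_i\}$, and let $\B=\{B_1,\dots,B_m\}$. Let $F$ be a consistent closed set that lies in no member of $\B$. Its union contains $[m]$ but no $P_{i,m}$, and so it contains no pair $x_i,\bar x_i$. Thus each $j\in[m]$ comes from some $\{\lambda(o),o,j\}\in F$, and $\psi$ is satisfiable. Conversely, a satisfying assignment yields such an $F$: take the closure of the sets $\{\lambda(o),o,j\}$ with $\lambda(o)$ true.

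In both cases Lemma~\ref{lem:scheme} applies. \qed
\end{proof}

\section{Closure systems given by implications or by vectors}\label{sec:other}

We now show that strongness and semimodularity together do not suffice when the input is an implicational base. We adapt the chain of Theorem~\ref{thm:sd} so that it lives inside a graphic matroid. Recall that a set of edges of a graph is a \emph{flat} if no cycle has exactly one edge outside it.

\begin{theorem}\label{thm:base}
\MCC{} is intractable in strong semimodular closure systems given by an implicational base, even with premises of size at most three.
\end{theorem}

\begin{proof}
Define a graph $H$ with vertices $s$, $v_0,\dots,v_m$, $w_i$ for $i\in[n]$, and $w_o$ for $o\in O$. Its edges are
\[
z_j=sv_j\ \ (0\le j\le m),\qquad x_i=sw_i,\quad \bar x_i=w_iv_0\ \ (i\in[n]),
\]
\[
a_o=v_{j-1}w_o,\quad b_o=w_ov_j\ \ (j\in[m],\ o\in O_j).
\]
Let $X$ be the edge set of $H$, and let $\cl$ be the closure operator of its flats. Call $Y\subseteq X$ \emph{saturated} if it contains $\lambda(o)$ whenever it contains $a_o$ or $b_o$. Let $\F$ be the family of saturated flats. This closure system is standard: the closures of $a_o$ and $b_o$ are $\{a_o,\lambda(o)\}$ and $\{b_o,\lambda(o)\}$, and all other singletons are closed.

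We first give a base. In the definition of a flat it is enough to test chordless cycles \cite{Wil}. Indeed, take a shortest cycle with exactly one edge outside $Y$. A chord would split it into two shorter cycles, and one of them would have exactly one edge outside $Y$. The chordless cycles of $H$ are
\[
\{x_i,\bar x_i,z_0\},\qquad \{z_{j-1},a_o,b_o,z_j\},\qquad \{a_o,b_o,a_p,b_p\},
\]
where $o,p\in O_j$ are distinct. So $\F$ has a base made of the implications $C\setminus\{e\}\to e$, for these cycles $C$ and $e\in C$, together with $a_o\to\lambda(o)$ and $b_o\to\lambda(o)$.

Next, the vertex $w_o$ has degree two. Hence, for any $Y\subseteq X$,
\begin{equation}\label{eq:series}
\text{if one of } a_o,b_o \text{ is in } \cl(Y)\setminus Y, \text{ then the other is in } Y.
\end{equation}
It follows that $\cl(Y)$ is saturated whenever $Y$ is. Let $F\in\F$ and $x\notin F$ with $x_*\subseteq F$. Then $F\cup\{x\}$ is saturated, so $F\vee x=\cl(F\cup\{x\})$. This set covers $F$ among all flats, and hence in $\F$. By Proposition~\ref{prop:semi}, $\F$ is semimodular.

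To see that $\F$ is strong, it suffices by symmetry to consider $x=a_o$. Suppose that $a_o\notin F$ and $a_o\in F\vee\lambda(o)=\cl(F\cup\{\lambda(o)\})$. By \eqref{eq:series} we have $b_o\in F$, so $\lambda(o)\in F$. Then $F\vee\lambda(o)=F$, a contradiction.

In $G_c$, make $z_m$ adjacent to all other elements. Let $\B$ consist of $\{z_m\}$ and of the $8m$ sets
\[
B_{j,Z}=X\setminus(Z\cup\{z_j,\dots,z_m\}),
\]
where $j\in[m]$ and $Z$ consists of one of $a_o,b_o$ for each $o\in O_j$. Each $B_{j,Z}$ is the complement of a cut of $H$ and contains all literals. So it is closed, and it is consistent.

Given a satisfying assignment, take its true literals and, for each clause, the edges $a_o,b_o$ of one true occurrence. These edges form a saturated flat, which is consistent and lies in no member of $\B$.

Conversely, let $F$ be a consistent closed set that lies in no member of $\B$. Then $z_m\notin F$. Suppose that $F$ omits $z_j,\dots,z_m$ for some $j\in[m]$. As $F$ lies in no $B_{j,Z}$, it contains both $a_o$ and $b_o$ for some $o\in O_j$. Hence $\lambda(o)\in F$, and $z_{j-1}\notin F$ because $z_j\notin F$. By descending induction, $F$ contains a literal of every clause and omits $z_0$. So it contains no pair $x_i,\bar x_i$, and $\psi$ is satisfiable. Lemma~\ref{lem:scheme} applies. \qed
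\end{proof}

A matroid can also be given by a matrix. For this representation, even the binary case is hard.

\begin{theorem}\label{thm:binary}
\MCC{} is intractable for the flats of a simple matroid given by a matrix over $\mathrm{GF}(2)$.
\end{theorem}

\begin{proof}
Take a vector space over $\mathrm{GF}(2)$ with basis $\{e_j\mid j\in[m]\}\cup\{a_o\mid o\in O\}$. For $o\in O_j$, put $b_o=a_o+e_j$. Let $X_j=\{a_o,b_o\mid o\in O_j\}$ and $X_0=X_1\cup\dots\cup X_m$. The space is the direct sum of the spans of $X_1,\dots,X_m$. Hence a set $Y\subseteq X_0$ spans a vector if and only if, for each $j$, the set $Y\cap X_j$ spans its $j$-th component. We say that $Y$ is \emph{broken at $j$} if it does not span $e_j$. Equivalently, $Y$ contains no pair $a_o,b_o$ with $o\in O_j$.

A \emph{conflict} is a pair $c=\{o,p\}$ of occurrences of complementary literals. If $o\in O_j$ and $p\in O_k$, then $j\ne k$, and we put
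\[
f_c=a_o+a_p+\sum_{l\notin\{j,k\}}e_l.
\]
The ground set consists of $X_0$ and the vectors $f_c$. These vectors are distinct and non-zero, so the matroid is simple. Make each $f_c$ adjacent to all other elements.

Let $\B$ consist of the singletons $\{f_c\}$ and of the closures of the sets $Y\subseteq X_0$ such that:
\begin{itemize}
\item $Y$ spans no $f_c$ and is broken at some index;
\item $Y$ contains $X_l$ for all but at most $11$ indices $l$.
\end{itemize}
This family of consistent flats can be computed in polynomial time.

We claim that every flat $F\subseteq X_0$ that is broken at some $j$ lies in a member of $\B$. Let $J$ consist of $j$ and the indices of the at most nine other clauses that share a variable with $C_j$. If $F$ is broken at some index outside $J$, let $J'$ be $J$ together with one such index. Otherwise let $J'=J$. Put $Y=F\cup\bigcup_{l\notin J'}X_l$. It is enough to show that $Y$ spans no $f_c$.

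If $c$ does not meet $O_j$, then $f_c$ has the component $e_j$, which $Y$ does not span. So assume that $c$ meets $O_j$. Then the component of $f_c$ at each $l\notin J$ is $e_l$. If $J'\neq J$, then $Y$ does not span the component at the added index. If $J'=J$, then $F$ spans all components outside $J$. As $f_c\notin F$, the flat $F$ fails to span a component inside $J$, and there $Y$ agrees with $F$. This proves the claim.

Let $F$ be a consistent flat that lies in no member of $\B$. Then $F\subseteq X_0$, and by the claim $F$ is nowhere broken. For each $j$, choose $o_j\in O_j$ with $a_{o_j},b_{o_j}\in F$. No two chosen occurrences form a conflict $c$, since $F$ would then span $f_c$. So $\psi$ is satisfiable.

Conversely, given a satisfying assignment, choose a true occurrence $o_j$ in each clause. The vectors $a_{o_j},b_{o_j}$, for $j\in[m]$, span $a_o$ only if $o$ is chosen, so they span no $f_c$. Their closure is consistent and nowhere broken, and therefore lies in no member of $\B$. Lemma~\ref{lem:scheme} applies. \qed
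\end{proof}

Apart from the singletons $\{f_c\}$, the solutions of this instance are the maximal subsets of $X_0$ that span no $f_c$. Their complements in $X_0$ are the \emph{cut conjunctions} of \cite{KBB}. So generating cut conjunctions is intractable in binary matroids, whereas it takes incremental polynomial time in graphic and cographic ones \cite{KBB}.

\section{Strong semimodular closure systems given by a context}\label{sec:algo}

In this section $\F$ is a strong semimodular closure system and $\mu=|\M|$. We first observe that a short context does not make minimal generators small or few. (A minimal generator of $x$ is a minimal set whose closure contains $x$.)

\begin{example}
Take a cycle $v_0v_1\dots v_kv_0$ with $k\ge2$. For each $i\in[k]$, add a new vertex adjacent to $v_{i-1}$ and $v_i$. This graph is outerplanar and Hamiltonian, so each minimal cut is determined by the two edges in which it meets the outer cycle. Its flats thus form a geometric closure system with $O(k^2)$ hyperplanes. Yet the edge $v_0v_k$ has $2^k$ non-trivial minimal generators, each of size at least $k$.
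\end{example}

What a short context does exclude is a point lying on many independent lines that each have a third point.

\begin{lemma}\label{lem:book}
Let $T,P_1,\dots,P_k$ be covers of a closed set $S$ such that
\[
r(T\vee P_1\vee\dots\vee P_k)=r(S)+k+1.
\]
Suppose that for each $i\in[k]$ there is a cover $Q_i\notin\{P_i,T\}$ of $S$ with $Q_i\subseteq P_i\vee T$. Then $k\le\log\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:cover}, the join of two distinct covers of $S$ has rank $r(S)+2$. The rank assumption gives $P_i\neq T$. Hence
\[
P_i\vee T=Q_i\vee T=P_i\vee Q_i.
\]
For $I\subseteq[k]$, let $F_I$ be the join of $S$, of the $Q_i$ with $i\in I$, and of the $P_i$ with $i\notin I$. By \eqref{eq:cover} we have $r(F_I)\le r(S)+k$. On the other hand, $F_I\vee T=T\vee P_1\vee\dots\vee P_k$ has rank $r(S)+k+1$. So $T\not\subseteq F_I$, and there is $M_I\in\M$ with $F_I\subseteq M_I$ and $T\not\subseteq M_I$.

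If $I$ and $I'$ differ at $i$, then any closed set containing $F_I$ and $F_{I'}$ contains $P_i\vee Q_i$, and hence $T$. Thus the $2^k$ sets $M_I$ are distinct. \qed
\end{proof}

Now fix an instance $(\A,\B)$ of \Dual{}. Define the family
\[
\T=\M\ \cup\ \big\{(B\cap M_1\cap\dots\cap M_k)\vee t \ \big|\ B\in\B,\ t\in X,\ 0\le k\le\log\mu,\ M_i\in\M\big\}.
\]
It has at most $\mu+|\B|\,|X|\,(\mu+1)^{\log\mu}$ members.

A witness is \emph{minimal} if no other witness is contained in it. A closed subset of a witness contains no member of $\A$. So every closed proper subset of a minimal witness lies in a member of $\B$.

The next lemma is the heart of the algorithm. It turns negative information on a minimal witness, namely that it is not below $H$, into an upper bound taken from $\T$.

\begin{lemma}\label{lem:key}
Let $W$ be a minimal witness and let $H$ be a closed set with $W\not\subseteq H$. Then there are $T\in\T$ and $B\in\B$ such that $W\subseteq T$ and $T\cap H\subseteq B$.
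\end{lemma}

\begin{proof}
Since $W\cap H$ is a proper subset of $W$, there is a closed set $Y$ with $W\cap H\subseteq Y\prec W$. Choose $B\in\B$ containing $Y$. As $W\not\subseteq B$, we have $W\cap B=Y$. Pick $t\in W\setminus Y$, so that $W=Y\vee t$ and $t\notin B$. If $S$ is closed and $Y\subseteq S\subseteq B$, then $S\cap W=Y\prec W$. By semimodularity,
\begin{equation}\label{eq:t}
S\prec S\vee W=S\vee t\qquad\text{for all closed $S$ with } Y\subseteq S\subseteq B.
\end{equation}

Call a closed set $S$ \emph{admissible} if $Y\subseteq S\subseteq B$ and $(S\vee t)\cap H\subseteq B$. The set $Y$ is admissible. Let $S$ be a maximal admissible set, and put $T=S\vee t$. Then $W\subseteq T$ and $T\cap H\subseteq B$. It remains to prove that $T\in\T$.

Put $S_0=S$. As long as some cover $P_i$ of $S$ satisfies $P_i\subseteq B$ and $P_i\not\subseteq S_{i-1}$, put $S_i=S_{i-1}\vee P_i$. By \eqref{eq:cover}, this gives a chain
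\[
S=S_0\prec S_1\prec\dots\prec S_k\subseteq B,
\]
and $S_k$ contains every cover of $S$ that lies in $B$. By \eqref{eq:t}, $T$ covers $S$, and $S_k\vee T=S_k\vee t$ has rank $r(S)+k+1$.

We check the last hypothesis of Lemma~\ref{lem:book}. Fix $i\in[k]$ and put $Z=P_i\vee T=P_i\vee t$. The sets $P_i$ and $T$ are distinct covers of $S$, so $P_i\cap T=S$ and $Z$ covers both of them. By the maximality of $S$, the set $P_i$ is not admissible. So there is $y\in Z\cap H$ with $y\notin B$. We have $y\notin P_i$ because $P_i\subseteq B$, and $y\notin T$ because $T\cap H\subseteq B$.

If $y_*\not\subseteq P_i$, then $P_i\vee y_*=Z$ contains $y$, which is impossible since $\F$ is strong. So $y_*\subseteq P_i$, and likewise $y_*\subseteq T$. Hence $y_*\subseteq S$, and $Q_i=S\vee y$ covers $S$ by Proposition~\ref{prop:semi}. The set $Q_i$ lies in $Z$, and it differs from $P_i$ and $T$ because it contains $y$. Lemma~\ref{lem:book} now gives $k\le\log\mu$.

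Finally, for each $i\in[k]$ choose $M_i\in\M$ with $S_{i-1}\subseteq M_i$ and $S_i\not\subseteq M_i$. Then $S_i\cap M_i=S_{i-1}$. Put $S'=B\cap M_1\cap\dots\cap M_k$. We have $S\subseteq S'$. Intersecting $S_k$ successively with $M_k,\dots,M_1$ shows that $S'\cap S_k=S$. If $S'\neq S$, then $S'$ contains a cover of $S$. This cover lies in $B$, hence in $S_k$, hence in $S'\cap S_k=S$, which is absurd. So $S=S'$, and $T=S'\vee t$ belongs to $\T$. \qed
\end{proof}

We use Lemma~\ref{lem:key} to halve $\A$ repeatedly. Splitting according to frequencies is the idea of Fredman and Khachiyan \cite{FK}, and testing a majority set as a candidate is in the spirit of Boros and Makino \cite{BM}.

For a closed set $U$, let $\A_U$ be the family of members of $\A$ contained in $U$. A closed set is \emph{$U$-frequent} if it contains more than half of the members of $\A_U$. To \emph{test} a closed set is to check whether it is a witness and, if so, to output it and stop. The procedure \textsc{Search}$(U)$ is the following.
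\begin{enumerate}
\item If $\A_U=\emptyset$, test $U$ and return.
\item Test the intersection of the $U$-frequent members of $\M$ (which is $X$ if there are none).
\item For each $T\in\T$ that is not $U$-frequent, call \textsc{Search}$(U\cap T)$.
\end{enumerate}

\begin{theorem}\label{thm:dual}
In strong semimodular closure systems given by a context, \Dual{} can be solved in time $N^{O(\log^2N)}$, where $N$ is the size of the input.
\end{theorem}

\begin{proof}
We run \textsc{Search}$(X)$. It outputs only witnesses. Suppose that a witness exists, and let $W$ be a minimal one. We prove by induction on $|\A_U|$ that \textsc{Search}$(U)$ finds a witness whenever $W\subseteq U$.

If $\A_U=\emptyset$, then $U$ contains no member of $\A$. It lies in no member of $\B$ because it contains $W$. So Step~1 succeeds.

Assume that $\A_U\neq\emptyset$. If some $T\in\T$ contains $W$ and is not $U$-frequent, then $W\subseteq U\cap T$ and $|\A_{U\cap T}|\le|\A_U|/2$. In this case Step~3 succeeds by induction.

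So assume that every member of $\T$ containing $W$ is $U$-frequent. In particular, every $M\in\M$ containing $W$ is $U$-frequent. Conversely, let $M\in\M$ be $U$-frequent, and suppose that $W\not\subseteq M$. Lemma~\ref{lem:key} gives $T\in\T$ and $B\in\B$ with $W\subseteq T$ and $T\cap M\subseteq B$. Both $T$ and $M$ are $U$-frequent, so some $A\in\A_U$ lies in both. Then $A\subseteq B$, contrary to the assumption on $\A$ and $\B$. Hence the $U$-frequent members of $\M$ are exactly those that contain $W$. Their intersection is $W$, and Step~2 succeeds.

Each recursive call at least halves $|\A_U|$, so the depth is at most $1+\log(|\A|+1)$. Each call makes at most $|\T|$ further calls and takes time $(|\T|+1)N^{O(1)}$ apart from them. Since $|\T|=N^{O(\log N)}$, the bound follows. \qed
\end{proof}

\begin{theorem}\label{thm:enum}
In strong semimodular closure systems given by a context, \DualEnum{} and \MCC{} can be solved in time $N^{O(\log^2N)}$, where $N$ is the size of the input and the output. The same bound holds for finding each next solution, with $N$ the size of the input and of the solutions found so far.
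\end{theorem}

\begin{proof}
Let $\B$ be the family of solutions found so far, initially empty. No member of $\B$ contains a member of $\A$, so Theorem~\ref{thm:dual} applies to $(\A,\B)$. A solution outside $\B$ would be a witness, so if there is no witness then $\B$ is complete.

Otherwise, let $W$ be the witness found. For each $x\in X$ in turn, replace $W$ by $W\vee x$ if this set contains no member of $\A$. The result is a maximal closed set containing no member of $\A$, and it is not in $\B$. We output it, add it to $\B$, and repeat. \qed
\end{proof}

\begin{corollary}\label{cor:classes}
The bounds of Theorem~\ref{thm:enum} hold in the following cases:
\begin{itemize}
\item $\F$ is the system of flats of a simple matroid given by its hyperplanes;
\item $\F$ is given by a context, and its dual lattice is strong and semimodular.
\end{itemize}
\end{corollary}

\begin{proof}
Geometric closure systems are strong and semimodular, which gives the first case. For the second, the context of the dual lattice is the transposed context. Reversing the order exchanges the roles of $\A$ and $\B$ and preserves witnesses. So Theorem~\ref{thm:dual} holds for $\F$, and the proof of Theorem~\ref{thm:enum} uses no other property of $\F$. \qed
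\end{proof}

\begin{remark}
Lemma~\ref{lem:book} explains why Theorems~\ref{thm:base} and~\ref{thm:enum} are compatible. In the closure system of Theorem~\ref{thm:base}, the point $z_0$ lies on the $n$ independent lines $\{z_0,x_i,\bar x_i\}$. The base has linear size, but the context has at least $2^n$ members.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have answered the question of \cite{NV} on contexts. A context does not help in semidistributive closure systems, where \MCC{} is intractable even with both descriptions at hand. In strong semimodular closure systems it does help: the problem is intractable from an implicational base, whereas from a context all of dualization is output-quasipolynomial. Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
\centering
\caption{The complexity of \MCC{} by class and representation.}\label{tab:summary}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
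Class & Implicational base & Context\\ \hline
semidistributive, bounded & intractable (Thm.~\ref{thm:sd}) & intractable (Thm.~\ref{thm:sd})\\
semimodular & intractable (Thm.~\ref{thm:base}) & intractable (Prop.~\ref{prop:tight})\\
strong semimodular & intractable (Thm.~\ref{thm:base}) & quasipolynomial (Thm.~\ref{thm:enum})\\
geometric & open & quasipolynomial (Cor.~\ref{cor:classes})
\end{tabular}
\end{table}

We have not settled the case of geometric closure systems given by an implicational base. The construction of Theorem~\ref{thm:base} is not atomistic, and that of Theorem~\ref{thm:binary} does not come with a short base. A second question concerns the exponent in Theorem~\ref{thm:dual}. By \cite{KKW} it cannot be made constant under the Exponential Time Hypothesis, but we do not know whether $O(\log^2N)$ can be lowered to $O(\log N)$.

\end{document}
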